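\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[numbers, sort&compress]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[ruled, vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\caln}{\mathcal{N}}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}

\title{Exact Differentially Private Hamiltonian Monte Carlo\\ with Clipped Log-Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

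\begin{document}

\maketitle

\begin{abstract}
  Markov chain Monte Carlo algorithms obtain differential privacy (DP) by
  clipping the contribution of each record and adding noise. The noise can be
  corrected for, but the existing proofs of convergence to the exact posterior,
  including that of Räisä, Koskela and Honkela for DP Hamiltonian Monte Carlo
  (DP-HMC), require that no log-likelihood ratio is ever clipped. We remove this
  assumption by making the clip level a coordinate of the chain. The resulting
  algorithm has the same privacy bound as DP-HMC, and also has a pure DP version.
  We prove that it converges to the exact posterior for every dataset and
  starting point whenever the log-likelihood is bounded below by a function of
  the record plus a function of the parameter. This covers all jointly
  continuous log-likelihoods on Euclidean spaces. The condition is also
  necessary for the existence of any exact irreducible chain with pure DP
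  transitions, and the extra coordinate is necessary already for a Gaussian
  mean. We compare the algorithm with a version of DP-HMC whose clip bound is
  chosen with knowledge of the data, and bound the loss in asymptotic variance
  by a factor that does not depend on the model, the data or the dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov chain Monte Carlo (MCMC) algorithm for sensitive data should meet two
requirements: its iterations should satisfy differential privacy
(DP)~\cite{DMN06}, and it should converge to the posterior that the analyst
specified. To our knowledge, the two have been proved together only for models
that limit the influence of a single record. In this paper, we give a version of
Hamiltonian Monte Carlo (HMC)~\cite{DKP87} that meets both without such a limit,
and we determine exactly for which models both can be met under pure DP.

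The DP-penalty algorithm of \citet{YE19} adds Gaussian noise to the
log-likelihood ratio and corrects for it with the penalty method~\cite{CD99}.
\citet{RKH21} combined this test with noisy gradients to obtain DP-HMC. Their
main theorem~\cite[Theorem 3.3]{RKH21} states that the posterior is invariant
\emph{provided that log-likelihood ratios are not clipped}. The proviso fails for
both models in their experiments, so they study the resulting bias empirically.
The later exact minibatch algorithm of \citet{ZZ23} also assumes bounded ratios,
and the Barker test of \citet{HJDH19} needs them to be bounded or clipped.

Work on unbounded models has taken other routes. \citet{JGH23} and \citet{HAD24}
replace the posterior by a robust one. \citet{ZL26} keep the posterior, and show
that a draw from it is private under tail conditions that hold uniformly over
neighbouring datasets. \citet{BJRD25} show that a chain cannot both approach a
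non-private posterior and keep a fixed \emph{total} privacy cost, and
\citet{KMR25} prove a related trade-off for unbiased mean estimation. Like
DP-HMC, we work with a fixed cost \emph{per iteration}.

Our algorithm, sampled-clip HMC (SC-HMC), writes the posterior as an exact
mixture over a clip level. Each component is a clipped posterior multiplied by a
smoothed count of the clipped records, and its log-density has bounded
sensitivity. Auxiliary variables that preserve the target are a standard tool, as
in slice sampling~\cite{Neal03}, Firefly Monte Carlo~\cite{MA14} and Gibbs
self-tuning~\cite{BCM24}. Counts of clipped records have been used to adapt clip
bounds in private optimisation~\cite{ATMR21}. What is new here is a mixture that
is exact and can be sampled by private moves.

Our main result is that SC-HMC converges to the exact posterior with no assumption
about clipping, under the privacy bound of DP-HMC
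(Theorems~\ref{thm:invariance}--\ref{thm:privacy}). We also bound its loss of
efficiency (Theorem~\ref{thm:efficiency}). Finally, we show that the auxiliary
variable, an additive term in the relaxation time and, for pure DP, our one
condition on the model are all unavoidable
(Theorems~\ref{thm:noaux}--\ref{thm:characterisation}).

\section{Background}\label{sec:background}

This section collects the known results that we use.
Section~\ref{sec:dp} covers privacy accounting, Section~\ref{sec:dphmc} the
components of DP-HMC, and Section~\ref{sec:markov} the theory of Markov chains.

\subsection{Differential Privacy}\label{sec:dp}

A dataset \(X = (x_1, \dotsc, x_n)\) consists of \(n\) records from a set
\(\cald \subset \R^{d_x}\). We write \(X \sim X'\) if \(X'\) is obtained by
replacing at most one record, and call a quantity \emph{public} if it does not
depend on \(X\).

\begin{definition}
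  A mechanism \(\calm\) is \((\epsilon, \delta)\)-DP if
  \(\Pr(\calm(X) \in B) \leq e^{\epsilon}\Pr(\calm(X') \in B) + \delta\) for all
  \(X \sim X'\) and measurable \(B\). If \(\delta = 0\), it is \(\epsilon\)-DP, or
  pure DP. The sensitivity of a query \(f\) is
  \(\sup_{X \sim X'}\|f(X) - f(X')\|\), where \(\|\cdot\|\) is the Euclidean norm.
\end{definition}

Post-processing preserves DP. For a query with sensitivity at most \(\Delta\),
adding noise with density proportional to \(\exp(-\epsilon\|\xi\|/\Delta)\) gives
\(\epsilon\)-DP, and pure DP parameters add up under adaptive
composition~\cite{DR14}. For Gaussian noise we use the following
result~\cite[Theorem 2.7, Corollaries 2.13 and 3.3]{DRS22}.

\begin{theorem}\label{thm:composition}
  Let finitely many queries be chosen adaptively. Suppose that query \(j\) is
  answered with isotropic Gaussian noise whose standard deviation is at least
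  \(\tau_j\) times its sensitivity, with \(\tau_j\) fixed in advance. If
  \(\sum_j 1/(2\tau_j^2) \leq \mu\), the answers are jointly
  \((\epsilon, \delta_\mu(\epsilon))\)-DP for all \(\epsilon \geq 0\), where
  \[
    \delta_\mu(\epsilon) = \frac12\left(
      \erfc\left(\frac{\epsilon - \mu}{2\sqrt{\mu}}\right)
      - e^{\epsilon}\erfc\left(\frac{\epsilon + \mu}{2\sqrt{\mu}}\right)\right).
  \]
\end{theorem}

\subsection{Private Acceptance Tests and DP-HMC}\label{sec:dphmc}

A \emph{model} consists of a prior density \(\pi_0\) on \(\R^d\) and a finite
log-likelihood \(\ell(\theta, x)\) that is continuous in \(\theta\). We assume
that all posteriors
\(\pi_X(\theta) \propto \pi_0(\theta)\exp(\sum_i \ell(\theta, x_i))\) are proper.

Let \(\lambda\) be a log acceptance ratio with sensitivity at most \(\Delta\). We
consider two acceptance probabilities. The \emph{penalty test}~\cite{CD99, YE19}
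with parameter \(\tau_l > 0\) uses
\[
  \alpha(\lambda, \Delta) = \E\min\{1, e^{\lambda + \sigma Z - \sigma^2/2}\},
  \qquad \sigma = \tau_l\Delta, \quad Z \sim \caln(0, 1).
\]
It is implemented by post-processing \(\lambda + \sigma Z\). The
\emph{Barker test}~\cite{Bar65} with parameter \(\epsilon_l > 0\) uses
\[
  \alpha(\lambda, \Delta) = \mathbf{1}\{\Delta \leq \epsilon_l\}\,
  \frac{e^\lambda}{1 + e^\lambda}.
\]
It is \(\epsilon_l\)-DP, because for \(\Delta \leq \epsilon_l\) both \(\ln\alpha\)
and \(\ln(1 - \alpha)\) are 1-Lipschitz in \(\lambda\). The idea of obtaining
privacy from the randomness of the test itself appears in~\cite{HJDH19, ZZ23}.

\begin{lemma}\label{lem:flow}
  For either test, let \(\Psi_\Delta(y, y') = y\,\alpha(\ln(y'/y), \Delta)\) for
  \(y, y' > 0\), and \(\Psi_\Delta(y, y') = 0\) if \(yy' = 0\). Then
  \(\Psi_\Delta\) is symmetric, homogeneous of degree one, nondecreasing in \(y\)
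  and \(y'\), and nonincreasing in \(\Delta\).
\end{lemma}

The proposal of DP-HMC uses a positive-definite mass matrix \(M\), a step size
\(\eta > 0\), a number of steps \(L \geq 1\) and the force
\[
  G(\theta) = G_0(\theta) + \sum_{i=1}^n \clip_{b_g}(G_1(\theta, x_i)),
  \qquad \clip_b(y) = y\min\{1, b/\|y\|\}.
\]
Usually \(G_0 = \nabla\ln\pi_0\) and \(G_1 = \nabla_\theta\ell\), but we allow any
public measurable vector fields on \(\R^d\). Let \(\xi = (\xi_0, \dotsc, \xi_L)\)
be i.i.d.\ noise vectors, let \(\eta_0 = \eta_L = \eta/2\), and let
\(\eta_j = \eta\) otherwise. Set
\[
  l_j(\theta, p) = (\theta, p + \eta_j(G(\theta) + \xi_j)), \quad
  l_\theta(\theta, p) = (\theta + \eta M^{-1}p, p), \quad
  l_-(\theta, p) = (\theta, -p).
\]
The noisy leapfrog map is
\(l_\xi = l_- \circ l_L \circ l_\theta \circ l_{L-1} \circ \dotsb \circ l_\theta \circ l_0\).

\begin{lemma}\label{lem:leapfrog}
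  For any noise distribution and any measurable \(f \geq 0\),
  \[
    \int_{\R^{2d}} \E f(w, l_\xi(w))\,\dx w = \int_{\R^{2d}} \E f(l_\xi(w), w)\,\dx w.
  \]
\end{lemma}

For Gaussian noise this is Corollary 3.2 of~\cite{RKH21}. Both lemmas are proved
in Appendix~\ref{app:basic}.

DP-HMC draws \(p \sim \caln(0, M)\), proposes \((\theta', p') = l_\xi(\theta, p)\),
clips each \(\ell(\theta', x_i) - \ell(\theta, x_i)\) at
\(c = b_l\|\theta - \theta'\|\), and applies the penalty test with \(\Delta = 2c\).
Its convergence theorem therefore covers all datasets only when \(\ell(\cdot, x)\)
is \(b_l\)-Lipschitz for every \(x \in \cald\).

\subsection{Convergence of Markov Chains}\label{sec:markov}

Let \(K\) be a Markov kernel with invariant probability measure \(\Pi\) on a
countably generated measurable space. A set \(B\) is \emph{accessible} if for every
state \(z\) there is \(k \geq 1\) with \(K^k(z, B) > 0\). We call \(K\)
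\emph{irreducible} if every \(B\) with \(\Pi(B) > 0\) is accessible.

\begin{lemma}\label{lem:markov}
  Let \(K\) be irreducible.
  \begin{enumerate}
    \item There are an accessible set \(C\), an integer \(j \geq 1\) and a nonzero
      measure \(\zeta\) such that \(K^j(z, \cdot) \geq \zeta\) for all \(z \in C\).
    \item Suppose that \(K(z, \{z\}) > 0\) for all \(z\), and let \(f \in L^1(\Pi)\).
      From \(\Pi\)-almost every starting point, the law of the chain converges to
      \(\Pi\) in total variation, and the averages of \(f\) along the chain converge
      to \(\int f\,\dx\Pi\) almost surely.
  \end{enumerate}
\end{lemma}
\begin{proof}
  See \cite[Theorem 5.2.2]{MT09} and \cite[Theorem 4 and Fact 5]{RR04}. The
  assumption in the second part implies aperiodicity.
\end{proof}

For reversible \(K\), the Dirichlet form and the spectral gap are
\[
  \cale_K(g) = \frac12\iint \Pi(\dx z)K(z, \dx z')(g(z') - g(z))^2, \qquad
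  \gap(K) = \inf_g \frac{\cale_K(g)}{\Var_\Pi g} \leq 2,
\]
with \(g\) ranging over the nonconstant functions in \(L^2(\Pi)\). For
\(f \in L^2(\Pi)\) and a stationary chain \((z_j)\), we measure Monte Carlo error by
the sum of the variance and the asymptotic variance. By the spectral
theorem~\cite{KV86},
\begin{equation}\label{eq:variational}
  V(f, K) := \Var_\Pi f + \lim_{k \to \infty}\frac1k\Var\sum_{j=1}^k f(z_j)
  = 2\sup_g \frac{\Cov_\Pi(f, g)^2}{\cale_K(g)},
\end{equation}
where \(0/0 = 0\) and both sides may be infinite.

\section{SC-HMC}\label{sec:algorithm}

We need one condition on the model.

\begin{definition}\label{def:minorised}
  A model is minorised if there are a Borel set
  \(\Theta \subset \{0 < \pi_0 < \infty\}\) of prior probability one, a function
  \(a \colon \cald \to \R\) and a measurable function \(m \colon \Theta \to \R\)
  such that
  \[
    u(\theta, x) := \ell(\theta, x) + a(x) + m(\theta) \geq 0
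    \qquad \text{for all } \theta \in \Theta,\ x \in \cald.
  \]
\end{definition}

The Lipschitz models covered by DP-HMC are minorised, with \(a(x) = -\ell(0, x)\)
and \(m(\theta) = b_l\|\theta\|\). In general, \(a\) and \(m\) may grow arbitrarily
fast, which makes the condition very weak.

\begin{lemma}\label{lem:continuous}
  If \(\ell\) is bounded below on bounded subsets of \(\R^d \times \cald\), the model
  is minorised. In particular, this holds if \(\cald\) is closed and \(\ell\) is
  jointly continuous.
\end{lemma}
\begin{proof}
  Let \(\phi(r)\) be the least nonnegative upper bound of \(-\ell\) on
  \(\{\|\theta\| \leq r, \|x\| \leq r\}\). It is finite and nondecreasing, and
  \(-\ell(\theta, x) \leq \phi(\max\{\|x\|, \|\theta\|\}) \leq \phi(\|x\|) + \phi(\|\theta\|)\).
\end{proof}

Fix a minorised model and a parameter \(\gamma \in (0, 1]\). The state of our chain
is \(z = (\theta, s) \in \Theta \times \R\), where \(s\) is the \emph{clip level}.
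We clip \(u\) with a smooth version of \(\min\{u, s\}\):
\[
  v(\theta, s, x) = -\frac1\gamma\ln\left(e^{-\gamma u(\theta, x)} + e^{-\gamma s}\right).
\]
As \(u \geq 0\), every possible record satisfies
\begin{equation}\label{eq:range}
  s - \bar c_s \leq v < s, \qquad \text{where} \quad
  \bar c_s = \gamma^{-1}\ln(1 + e^{\gamma s}).
\end{equation}
Moreover, \(\partial_s v = e^{\gamma(v - s)} \in (0, 1)\). This derivative is close to
one when \(u \gg s\) and close to zero when \(u \ll s\), so its sum over the records is
a smoothed count of the clipped ones. Our target is the clipped posterior multiplied
by this count. Writing \(u_i = u(\theta, x_i)\) and \(v_i = v(\theta, s, x_i)\), it is
the density on \(\Theta \times \R\) given by
\begin{equation}\label{eq:target}
  \Pi_X(\theta, s) \propto \pi_0(\theta)\exp\left(W_X(\theta, s) - nm(\theta) - \gamma s\right),
  \qquad W_X = \sum_{i=1}^n v_i + \ln\sum_{i=1}^n e^{\gamma v_i}.
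\end{equation}
The next two lemmas show that the count cancels the clipping bias exactly, while
increasing the sensitivity bound only by the factor \(1 + \gamma\).

\begin{lemma}\label{lem:marginal}
  We have \(\Pi_X(\theta, s) = \pi_X(\theta)\nu_\theta(s)\), where \(\nu_\theta\) is a
  probability density on \(\R\) with \(0 < \nu_\theta \leq n\) and distribution function
  \[
    F_\theta(s) = \prod_{i=1}^n \left(1 + e^{\gamma(u_i - s)}\right)^{-1/\gamma}.
  \]
\end{lemma}
\begin{proof}
  The function \(F_\theta\) is smooth and increases from 0 to 1. It equals
  \(\exp(\sum_i (v_i - u_i))\), so its derivative is
  \begin{equation}\label{eq:nu}
    \nu_\theta(s) = F_\theta(s)\sum_i e^{\gamma(v_i - s)}
    = \exp\Big(W_X(\theta, s) - \gamma s - \sum_i u_i\Big).
  \end{equation}
  The middle expression lies in \((0, n]\). Multiplying the last one by
  \(\pi_X(\theta) \propto \pi_0(\theta)\exp(\sum_i u_i - nm(\theta))\) gives
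  \eqref{eq:target}.
\end{proof}

Under \(\Pi_X\), the total clipped amount \(\sum_i (u_i - v_i) = -\ln F_\theta(s)\) has
the standard exponential distribution. Clipping thus remains active at stationarity.

Let \(c_s(\theta, \theta')\) be a public measurable function, symmetric in \(\theta\)
and \(\theta'\), with
\begin{equation}\label{eq:cs}
  \sup_{x \in \cald}|v(\theta', s, x) - v(\theta, s, x)|
  \leq c_s(\theta, \theta') \leq \bar c_s.
\end{equation}
By \eqref{eq:range}, the choice \(c_s = \bar c_s\) is always available.
Section~\ref{sec:comparisons} gives sharper choices for concrete models. For states
that differ only in \(s\) or only in \(\theta\), define
\begin{equation}\label{eq:delta}
  \Delta((\theta, s), (\theta, s')) = (1 + \gamma)|s' - s|, \qquad
  \Delta((\theta, s), (\theta', s)) = 2(1 + \gamma)c_s(\theta, \theta').
\end{equation}

\begin{lemma}\label{lem:sensitivity}
  For such states \(z\) and \(z'\), the query \(X \mapsto \ln(\Pi_X(z')/\Pi_X(z))\) has
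  sensitivity at most \(\Delta(z, z')\).
\end{lemma}
\begin{proof}
  Let \(r_x = v(z', x) - v(z, x)\). All \(r_x\) lie in a public interval \(I\) of length
  \(\Delta(z, z')/(1 + \gamma)\): the interval between \(0\) and \(s' - s\) in the first
  case, and \([-c_s, c_s]\) in the second. Up to a public term, the query is
  \[
    W_X(z') - W_X(z) = \sum_i r_{x_i}
    + \ln\frac{\sum_i e^{\gamma v(z, x_i)}e^{\gamma r_{x_i}}}{\sum_i e^{\gamma v(z, x_i)}}.
  \]
  Replacing a record changes the first term by at most \(|I|\). The second term is the
  logarithm of a weighted average of the numbers \(e^{\gamma r_{x_i}}\). It therefore
  lies in \(\gamma I\) for every dataset, and changes by at most \(\gamma|I|\).
\end{proof}

An iteration of SC-HMC makes one of two moves, each with probability \(1/2\). A
\emph{level move} keeps \(\theta\) and proposes \(s'\) uniformly from \([s - h, s + h]\),
where \(h > 0\). An \emph{HMC move} keeps \(s\) and uses the proposal of DP-HMC, rejecting
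it if \(\theta' \notin \Theta\). The proposal \(z'\) is accepted with probability
\(\alpha(\lambda, \Delta(z, z'))\), where
\begin{equation}\label{eq:lambda}
  \lambda = \ln\frac{\Pi_X(z')}{\Pi_X(z)} + \frac12 p^TM^{-1}p - \frac12 p'^TM^{-1}p',
\end{equation}
with the momentum terms omitted in a level move. With the Barker test we require
\((1 + \gamma)h \leq \epsilon_l\). We denote the kernels of the level move and the HMC
move by \(P_1\) and \(P_2\), and that of SC-HMC by \(P_X = (P_1 + P_2)/2\).

\begin{theorem}\label{thm:invariance}
  For every minorised model, every dataset \(X\), either acceptance test and any
  distribution of the gradient noise, SC-HMC is reversible with respect to \(\Pi_X\).
  The \(\theta\)-marginal of this invariant distribution is exactly the posterior \(\pi_X\).
\end{theorem}
\begin{proof}
  Fix \(s\). For \(w = (\theta, p)\), let \(y(w) = \Pi_X(\theta, s)\caln(p \mid 0, M)\), with
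  \(y(w) = 0\) if \(\theta \notin \Theta\). Writing \(w' = (\theta', p') = l_\xi(w)\), we have
  \(\lambda = \ln(y(w')/y(w))\). For measurable \(f \geq 0\) that vanishes on the diagonal,
  rejected moves contribute nothing, so
  \begin{equation}\label{eq:hmcflow}
    \int \Pi_X(\theta, s)\,\dx\theta\int P_2((\theta, s), \dx\theta')f(\theta, \theta')
    = \int \E\left[\Psi_{2(1 + \gamma)c_s(\theta, \theta')}(y(w), y(w'))
      f(\theta, \theta')\right]\dx w.
  \end{equation}
  By Lemmas~\ref{lem:flow} and~\ref{lem:leapfrog} and the symmetry of \(c_s\), the right
  side is unchanged when the arguments of \(f\) are swapped. The same is trivially true of
  the left side for \(f\) supported on the diagonal. Hence, for every \(s\), \(P_2\) is
  reversible with respect to the finite measure \(\Pi_X(\theta, s)\,\dx\theta\).

  Now fix \(\theta\). For \(f \geq 0\) that vanishes on the diagonal,
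  \begin{equation}\label{eq:levelflow}
    \int \nu_\theta(s)\,\dx s\int P_1((\theta, s), \dx s')f(s, s')
    = \frac{1}{2h}\iint_{|s' - s| \leq h}
    \Psi_{(1 + \gamma)|s' - s|}(\nu_\theta(s), \nu_\theta(s'))f(s, s')\,\dx s\,\dx s',
  \end{equation}
  so \(P_1\) is reversible with respect to \(\nu_\theta\) for every \(\theta\). Integrating
  over the fixed coordinate shows that \(P_1\), \(P_2\) and their average are reversible with
  respect to \(\Pi_X\). The marginal is given by Lemma~\ref{lem:marginal}.
\end{proof}

\begin{theorem}\label{thm:ergodic}
  Suppose in addition that the gradient noise has a positive density. Then SC-HMC is
  irreducible. From every starting point in \(\Theta \times \R\), the law of \(\theta_k\)
  converges to \(\pi_X\) in total variation, and
  \(k^{-1}\sum_{j \leq k} f(\theta_j) \to \int f\,\dx\pi_X\) almost surely for each
  \(f \in L^1(\pi_X)\).
\end{theorem}
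\begin{proof}
  Given \(p\) and the earlier noise vectors, the proposal \(\theta'\) is an invertible
  affine function of \(\xi_{L-1}\). Its law is thus equivalent to the Lebesgue measure.
  Every level proposal has positive acceptance probability. Since \(\bar c_s \to 0\) as
  \(s \to -\infty\), there is \(s_0\) such that the same holds, under either test, for every
  HMC proposal in \(\Theta\) made at a level \(s \leq s_0\).

  Let \(B \subset \Theta \times \R\) have positive measure. With positive probability, the
  chain first descends below \(s_0\) by level moves, then moves to a point \(\theta'\) at
  which the section of \(B\) has positive length, and then enters this section by level
  moves. So the chain is irreducible. Level moves are rejected with positive probability, so
  Lemma~\ref{lem:markov} gives the claims for almost every starting point.

  To cover all starting points, we show that a move of each kind is eventually accepted.
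  Let \(\bar\alpha_j(z)\) be the probability that \(P_j\) accepts from \(z\), so that
  \(\bar\alpha_1 > 0\) everywhere and \(\bar\alpha_2 > 0\) for \(s \leq s_0\). Let
  \(\psi_j(z)\) be the probability that the chain started at \(z\) never accepts a move of
  kind \(j\). Conditioning on the first iteration gives
  \begin{equation}\label{eq:harris}
    (1 + \bar\alpha_1)\psi_1 = P_2\psi_1, \qquad (1 + \bar\alpha_2)\psi_2 = P_1\psi_2.
  \end{equation}
  Fix \(s\) and integrate the first equation against the finite \(P_2\)-invariant measure
  \(\Pi_X(\theta, s)\,\dx\theta\). This shows that \(\psi_1(\cdot, s) = 0\) almost everywhere.
  As the proposal has a density, \(P_2\psi_1 = (1 - \bar\alpha_2)\psi_1\) everywhere, and
  \eqref{eq:harris} becomes \((\bar\alpha_1 + \bar\alpha_2)\psi_1 = 0\). Hence
  \(\psi_1 \equiv 0\).

  Next fix \(\theta\) and integrate the second equation against \(\nu_\theta\). This gives
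  \(\psi_2(\theta, s) = 0\) for almost every \(s \leq s_0\). Whenever
  \(\psi_2(\theta, s) = 0\), \eqref{eq:harris} forces \(\psi_2(\theta, \cdot) = 0\) almost
  everywhere on \([s - h, s + h]\). By induction, \(\psi_2(\theta, \cdot) = 0\) almost
  everywhere on \(\R\), and \(\psi_2 \equiv 0\) follows as before.

  So the first time \(N\) by which both kinds of move have been accepted is almost surely
  finite. An accepted move redraws its coordinate from an absolutely continuous law. By
  Fubini's theorem, the law of \(z_j\) restricted to \(\{N \leq j\}\) is then absolutely
  continuous with respect to \(\Pi_X\). Apply the almost-everywhere result from time \(j\)
  on. Both the upper limit of the total variation distance and the probability that the
  averages fail to converge to \(\int f\,\dx\pi_X\) are at most \(\Pr(N > j)\), which tends
  to zero.
\end{proof}

\begin{algorithm}[t]
  \KwIn{minorised model, data \(X\), bounds \(c_s\), parameters \(\gamma, h, \eta, L, M, b_g\),
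    gradient noise distribution, test \(\alpha\), number of iterations \(k\),
    public \(z_0 \in \Theta \times \R\).}
  \For{\(1 \leq j \leq k\)}{
    \(z = (\theta, s) = z_{j-1}\), \quad \(z_j = z\)\;
    \eIf{a fair coin shows heads}{
      Draw \(s' \sim \mathrm{Unif}(s - h, s + h)\)\;
      \(z' = (\theta, s')\), \quad \(p = p' = 0\)\;
    }{
      Draw \(p \sim \caln(0, M)\) and \(\xi_0, \dotsc, \xi_L\)\;
      \((\theta', p') = l_\xi(\theta, p)\), \quad \(z' = (\theta', s)\)\;
    }
    \If{\(z' \in \Theta \times \R\)}{
      Compute \(\lambda\) from \eqref{eq:target} and \eqref{eq:lambda}, and \(\Delta\) from
      \eqref{eq:delta}\;
      With probability \(\alpha(\lambda, \Delta)\), set \(z_j = z'\)\;
    }
  }
  \Return \((z_1, \dotsc, z_k)\)\;
  \caption{SC-HMC}\label{alg:schmc}
\end{algorithm}

The complete procedure is Algorithm~\ref{alg:schmc}. The normalising constant of
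\eqref{eq:target} cancels in \(\lambda\), so the test takes one pass over the data. An
iteration makes at most one test and \(L + 1\) gradient queries, which determines the
privacy cost.

\begin{theorem}\label{thm:privacy}
  The output of Algorithm~\ref{alg:schmc}, including the clip levels, satisfies the
  following bounds.
  \begin{enumerate}
    \item With the penalty test and \(\xi_j \sim \caln(0, 4b_g^2\tau_g^2 I)\), it is
      \((\epsilon, \delta_\mu(\epsilon))\)-DP for all \(\epsilon \geq 0\), where
      \[
        \mu = \frac{k}{2\tau_l^2} + \frac{k(L + 1)}{2\tau_g^2}.
      \]
    \item With the Barker test and noise density proportional to
      \(\exp(-\epsilon_g\|\xi_j\|/(2b_g))\), it is
      \(k(\epsilon_l + (L + 1)\epsilon_g)\)-DP.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Condition on the coins, momenta and level increments, which are independent of the data.
  The output is then a post-processing of at most \(k(L + 1)\) noisy values of \(G\) and at
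  most \(k\) tests, made at points determined by the earlier answers. The sensitivity of
  \(G\) is at most \(2b_g\), and that of \(\lambda\) is at most \(\Delta\) by
  Lemma~\ref{lem:sensitivity}. The claims follow from Theorem~\ref{thm:composition} and
  from composition of pure DP.
\end{proof}

The first bound is identical to that of DP-HMC~\cite[Theorem 3.5]{RKH21}. The second shows
that exact private HMC does not need Gaussian noise, a dependence that \citet{RKH21} list
as a limitation. Since \(s\) is fixed during an HMC move, all three theorems remain valid if
\(\eta\), \(M\), \(b_g\), \(G_0\) and \(G_1\) depend measurably on \(s\).

\section{Comparisons}\label{sec:comparisons}

We compare SC-HMC with DP-HMC in Section~\ref{sec:efficiency}, and with arbitrary private
chains in Section~\ref{sec:lower}. Our running examples are \emph{unbounded exponential
families}, by which we mean models with
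\[
  \ell(\theta, x) = \langle T(x), \vartheta(\theta)\rangle - A(\theta) - B(x),
\]
where \(T \colon \cald \to \R^{d'}\) is onto and \(\vartheta\) is continuous and injective.
They include both models of~\cite{RKH21}.

\paragraph{Gaussian Model}
For \(x \sim \caln(\theta, \Sigma)\), take \(T(x) = \Sigma^{-1}x\) and
\(\vartheta(\theta) = \theta\).

\paragraph{Banana Model}
Here \(x \sim \caln(\vartheta(\theta), \Sigma)\) in two dimensions, with
\(\vartheta(\theta) = (\theta_1, \theta_2 + a_0\theta_1^2)\) for a constant \(a_0\). Again
\(T(x) = \Sigma^{-1}x\).

\paragraph{Clip bounds}
Choose \(\kappa > 0\), and set \(a = B + \kappa\|T\|^2/2\) and
\(m = A + \|\vartheta\|^2/(2\kappa)\). Then \(u = \frac\kappa2\|T + \vartheta/\kappa\|^2\).
As a function of \(\vartheta \in \R^{d'}\), the clipped value satisfies
\[
  \|\nabla_\vartheta v\| = \frac{\sqrt{2u/\kappa}}{1 + e^{\gamma(u - s)}}
  \leq \sqrt{2s_+/\kappa}, \qquad s_+ = \max\{s, 1/(2\gamma)\}.
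\]
The inequality is clear for \(u \leq s_+\), and for \(u > s_+\) it holds because
\(\sqrt{u}e^{-\gamma u}\) is decreasing there. Writing \(\vartheta' = \vartheta(\theta')\),
we may therefore use
\begin{equation}\label{eq:expfam}
  c_s(\theta, \theta') = \min\left\{\bar c_s, \sqrt{2s_+/\kappa}\,\|\vartheta - \vartheta'\|\right\}.
\end{equation}

\subsection{Comparison with DP-HMC}\label{sec:efficiency}

Exactness would be of little use if the level drifted so high that noise dominated the
test, or if it obstructed the movement of \(\theta\). We rule out both by a comparison
with a version of DP-HMC that is allowed to choose its clip bound after seeing \(X\).

Assume that \(\gamma h \leq 1/4\) and that the HMC proposal does not depend on \(s\). Let
\[
  u^*(\theta) = \max_i u(\theta, x_i), \qquad
  \omega = h + \frac1\gamma\ln\frac{300n}{\gamma^3h^2}, \qquad
  s^*(\theta, \theta') = \min\{u^*(\theta), u^*(\theta')\} + \omega.
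\]
Let \(c_X\) be any symmetric measurable function with
\begin{equation}\label{eq:oracle}
  c_X(\theta, \theta') \geq \max_i|u(\theta', x_i) - u(\theta, x_i)|, \qquad
  c_X(\theta, \theta') \geq \sup_{s \leq s^*(\theta, \theta')} c_s(\theta, \theta').
\end{equation}
The \emph{oracle kernel} \(Q\) acts on \(\theta\) alone. It uses the same HMC proposal and
the same test as SC-HMC, with the unclipped log acceptance ratio for \(\pi_X\) and with
\(\Delta = 2(1 + \gamma)c_X\). In addition, it rejects all proposals with \(c_X > h/2\). It
is reversible with respect to \(\pi_X\) by the argument for \eqref{eq:hmcflow}. It has no
privacy guarantee, as \(c_X\) depends on the data.

\begin{theorem}\label{thm:efficiency}
  Let \(\alpha_0 = \alpha(0, (1 + \gamma)h)\). For every minorised model, every dataset and
  every \(f \in L^2(\pi_X)\), regarded as a function of \(\theta\),
  \[
    V(f, P_X) \leq \frac{50}{\alpha_0}V(f, Q), \qquad
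    \frac{1}{\gap(P_X)} \leq \frac{1}{\alpha_0}
    \left(\frac{50}{\gap(Q)} + \frac{270}{\gamma^2h^2}\right).
  \]
\end{theorem}
\begin{proof}
  Each move of \(Q\) is simulated by a level move, an HMC move and another level move. The
  details are in Appendix~\ref{app:efficiency}.
\end{proof}

For the Barker test with \(h = \epsilon_l/(1 + \gamma)\), we have \(\alpha_0 = 1/2\), and the
additional rejections of \(Q\) are already part of the test. For the penalty test with
\(h = \bar\sigma/((1 + \gamma)\tau_l)\), they affect the proposals whose noise standard
deviation exceeds \(\bar\sigma\). In this case \(\alpha_0 = \erfc(\bar\sigma/\sqrt8)\), which
is above \(0.31\) for \(\bar\sigma = 2\).

In an unbounded exponential family, let \(R = \max_i\|T(x_i)\|\). Then
\(\sqrt{2u^*(\theta)/\kappa} \leq R + \|\vartheta\|/\kappa\) and
\(\omega \geq 1/(2\gamma)\), so with \eqref{eq:expfam} we can take
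\[
  c_X(\theta, \theta') = \left(R + \frac{\max\{\|\vartheta\|, \|\vartheta'\|\}}{\kappa}
    + \sqrt{\frac{2\omega}{\kappa}}\right)\|\vartheta - \vartheta'\|.
\]
The log-likelihood ratios of the records with \(\|T(x)\| \leq R\) fill an interval of length
\(2R\|\vartheta - \vartheta'\|\). DP-HMC would thus need a clip bound of at least
\(R\|\vartheta - \vartheta'\|\) even if all records were promised to lie in this set. SC-HMC
is not given \(R\), and the other two terms vanish as \(\kappa\) grows.

\subsection{Comparison with Arbitrary Private Chains}\label{sec:lower}

We say that kernels \((K_X)_X\) on a common state space have
\emph{\((\epsilon, \delta)\)-DP transitions} if \(X \mapsto K_X(z, \cdot)\) is
\((\epsilon, \delta)\)-DP for every state \(z\). This is the property used in
iteration-by-iteration privacy accounting. We first show that no change to the proposal or
the test can replace the auxiliary variable.

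\begin{theorem}\label{thm:noaux}
  In an unbounded exponential family, let \((K_X)_X\) be kernels on \(\R^d\) with
  \((\epsilon, \delta)\)-DP transitions such that \(\pi_X\) is invariant for \(K_X\) for every
  \(X\). Then \(K_X(\theta, \{\theta\}) \geq 1 - 2\delta\) for every \(X\) and \(\pi_X\)-almost
  every \(\theta\).
\end{theorem}
\begin{proof}
  Fix \(X\) and a unit vector \(\mathbf{e}\), and let
  \(Y(\theta) = \langle\mathbf{e}, \vartheta(\theta)\rangle\). As \(T\) is onto, for each
  \(t > 0\) there is \(X_t \sim X\) with \(\pi_{X_t} \propto e^{tY}\pi_X\). For \(y \in \R\),
  invariance of \(\pi_{X_t}\) gives
  \[
    \int e^{t(Y - y)}K_{X_t}(\cdot, \{Y \leq y\})\,\dx\pi_X
    = \int_{Y \leq y} e^{t(Y - y)}\,\dx\pi_X \leq 1.
  \]
  By privacy, it follows that
  \[
    \int_{Y > y} e^{t(Y - y)}\max\{K_X(\cdot, \{Y \leq y\}) - \delta, 0\}\,\dx\pi_X
    \leq e^\epsilon.
  \]
  Letting \(t \to \infty\) shows that \(K_X(\theta, \{Y \leq y\}) \leq \delta\) for almost every
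  \(\theta\) with \(Y(\theta) > y\). Taking rational \(y \uparrow Y(\theta)\), we get
  \(K_X(\theta, \{Y < Y(\theta)\}) \leq \delta\) almost everywhere. Now average over
  \(\mathbf{e}\) uniform on the unit sphere. For each \(\theta' \neq \theta\), the event
  \(Y(\theta') < Y(\theta)\) has probability \(1/2\), because \(\vartheta\) is injective.
  Fubini's theorem gives \(\frac12 K_X(\theta, \R^d \setminus \{\theta\}) \leq \delta\) almost
  everywhere.
\end{proof}

With a fixed step size, DP-HMC is a Markov chain on \(\theta\) that moves with positive
probability, and its \(\delta_\mu(\epsilon)\) tends to zero as \(\epsilon \to \infty\). So on
the Gaussian and banana models there are datasets for which it does not preserve the
posterior, however it is tuned. The remaining results allow any auxiliary variables.

\begin{definition}
  An exact sampler consists of a countably generated measurable space \(E\), a public
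  measurable map \(\rho \colon E \to \R^d\), and for every \(X\) an irreducible kernel \(K_X\)
  on \(E\) whose invariant probability measure is mapped to \(\pi_X\) by \(\rho\).
\end{definition}

\begin{theorem}\label{thm:gap}
  In an unbounded exponential family, consider a reversible exact sampler with
  \(\KL(K_{X'}(z, \cdot) \,\|\, K_X(z, \cdot)) \leq \mu\) for all \(z\) and all \(X \sim X'\).
  Then \(\gap(K_X) \leq \mu\) for every \(X\).
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By the chain rule for the Kullback--Leibler
divergence, one iteration of SC-HMC with Gaussian noise and the penalty test satisfies the
hypothesis with \(\mu = 1/(2\tau_l^2) + (L + 1)/(2\tau_g^2)\). Suppose that these two terms are
equal, and take \(\gamma = 1\) and \(h = 1/\tau_l \leq 1/4\). Then \(h^2 = \mu\) and
\(\bar\sigma = 2\), so Theorem~\ref{thm:efficiency} bounds \(1/\gap(P_X)\) by a universal
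multiple of \(1/\gap(Q) + 1/\mu\). Theorem~\ref{thm:gap} shows that the term \(1/\mu\) cannot
be avoided on any dataset.

Finally, under pure DP, Definition~\ref{def:minorised} cannot be weakened.

\begin{theorem}\label{thm:characterisation}
  For any model, the following are equivalent.
  \begin{enumerate}
    \item The model is minorised.
    \item For every \(\epsilon > 0\), there is a reversible exact sampler on a subset of
      \(\R^{d+1}\) with \(\epsilon\)-DP transitions.
    \item For some \(\epsilon < \infty\), there is an exact sampler with \(\epsilon\)-DP
      transitions.
  \end{enumerate}
\end{theorem}
\begin{proof}
  The first statement implies the second by Theorems~\ref{thm:invariance}--\ref{thm:privacy},
  using the Barker test with \(\epsilon_l + (L + 1)\epsilon_g = \epsilon\). The second trivially
  implies the third. The remaining implication is proved in Appendix~\ref{app:lower}, where we
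  also give a model that is not minorised.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Limitations}
As with DP-HMC, the total privacy cost grows with the number of iterations, so a finite budget
buys only a finite run. This is unavoidable when the posterior itself is not
private~\cite{BJRD25}. Our results remove the asymptotic bias, but do not bound the warmup
time. The level moves by at most \(h\) per iteration, so a poor initial level can be expensive,
especially for large \(\kappa\).

Theorem~\ref{thm:efficiency} is a relative bound with unoptimised constants. Its benchmark has
an inflated clip bound and rejects very noisy proposals, and its second inequality is
informative only if the benchmark has a spectral gap. For a new model, the user must find \(a\)
and \(m\), and the efficiency depends on this choice. The necessity part of
Theorem~\ref{thm:characterisation} concerns pure DP only. We assume exact real arithmetic, and
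we have not run experiments.

\paragraph{Future research}
Coordinates with very different scales might benefit from separate clip levels. It would also
be useful to combine the target \eqref{eq:target} with exact minibatch tests~\cite{ZZ23}. This
is not immediate, because the logarithm of the count is not a sum over records.

\section{Conclusion}\label{sec:conclusion}

In Section~\ref{sec:algorithm}, we removed the no-clipping assumption from the convergence
theorem of DP-HMC by sampling the clip level, with no change in the privacy bound. In
Section~\ref{sec:comparisons}, we bounded the cost in efficiency, proved that an auxiliary
variable is needed, and showed that SC-HMC covers every model that has an exact sampler with
pure DP transitions.

\appendix

\section{Acceptance Tests and the Noisy Leapfrog}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
  For the Barker test, the claims follow from
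  \(\Psi_\Delta(y, y') = \mathbf{1}\{\Delta \leq \epsilon_l\}\,yy'/(y + y')\). For the penalty
  test, with \(\varphi\) the standard normal density,
  \[
    \Psi_\Delta(y, y') = \E\min\{y, y'e^{\sigma Z - \sigma^2/2}\}
    = \int \min\{y\varphi(t), y'\varphi(t - \sigma)\}\,\dx t.
  \]
  This is homogeneous and nondecreasing in \(y\) and \(y'\), and the substitution
  \(t \mapsto \sigma - t\) shows that it is symmetric. In distribution, increasing \(\sigma\)
  multiplies \(e^{\sigma Z - \sigma^2/2}\) by an independent factor with mean one. The minimum is
  concave, so by Jensen's inequality this cannot increase \(\Psi_\Delta\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leapfrog}]
  We condition on the noise, as is done for minibatches in~\cite{ZCS20}. The maps \(l_j\) and
  \(l_\theta\) are shears, so \(l_\xi\) preserves the Lebesgue measure. They satisfy
  \(l_j^{-1} = l_- \circ l_j \circ l_-\) and \(l_\theta^{-1} = l_- \circ l_\theta \circ l_-\).
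  Since \(\eta_j = \eta_{L-j}\),
  \[
    l_\xi^{-1} = l_- \circ l_0 \circ l_\theta \circ \dotsb \circ l_\theta \circ l_L = l_{\bar\xi},
    \qquad \bar\xi = (\xi_L, \dotsc, \xi_0).
  \]
  Thus \(\int f(w, l_\xi(w))\,\dx w = \int f(l_{\bar\xi}(w), w)\,\dx w\). Take expectations and use
  that \(\bar\xi\) and \(\xi\) have the same distribution.
\end{proof}

\section{Efficiency}\label{app:efficiency}

In this section, we prove Theorem~\ref{thm:efficiency}. We begin with properties of the level
distribution that hold uniformly over \(\theta\), \(n\) and the data.

\begin{lemma}\label{lem:nu}
  For all \(s \in \R\) and \(t \geq 0\),
  \[
    \nu_\theta(s + t) \geq e^{-\gamma t}\nu_\theta(s), \qquad
    \nu_\theta(s) \geq \gamma F_\theta(s)(1 - F_\theta(s)), \qquad
    1 - F_\theta(s) \leq \frac n\gamma e^{\gamma(u^*(\theta) - s)}.
  \]
\end{lemma}
\begin{proof}
  The first inequality follows from \eqref{eq:nu}, as \(W_X\) increases in \(s\). For the second,
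  let \(q_i = e^{\gamma(v_i - s)}\). Then \(1 - q_i = (1 + e^{\gamma(u_i - s)})^{-1}\), so
  \[
    \frac{\nu_\theta}{F_\theta} = \sum_i q_i \geq 1 - \prod_i (1 - q_i)
    = 1 - F_\theta^\gamma \geq \gamma(1 - F_\theta),
  \]
  where the last step uses \(\gamma \leq 1\). The third follows from
  \(1 - F_\theta \leq -\ln F_\theta \leq \gamma^{-1}\sum_i e^{\gamma(u_i - s)}\).
\end{proof}

\begin{lemma}\label{lem:poincare}
  Let \(\gamma h \leq 1/4\). For \(g \in L^2(\nu_\theta)\),
  \[
    \Var_{\nu_\theta} g \leq \frac{52}{\gamma^2h^2}D_\theta(g), \qquad \text{where} \quad
    D_\theta(g) = \frac1h\int_0^h\!\int \nu_\theta(s)(g(s + t) - g(s))^2\,\dx s\,\dx t.
  \]
\end{lemma}
\begin{proof}
  We drop the index \(\theta\) and write \(D = D_\theta(g)\). Let \(\phi(t) = 6t(h - t)/h^3\) on
  \([0, h]\), so that \(\int\phi = 1\), \(\int\phi^2 = 6/(5h)\) and \(\int\phi'^2 = 12/h^3\). The
  function \(\hat g(s) = \int_0^h \phi(t)g(s + t)\,\dx t\) is locally absolutely continuous, and
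  \[
    \hat g(s) - g(s) = \int_0^h \phi(t)(g(s + t) - g(s))\,\dx t, \qquad
    \hat g'(s) = -\int_0^h \phi'(t)(g(s + t) - g(s))\,\dx t.
  \]
  The Cauchy--Schwarz inequality gives \(\int(\hat g - g)^2\,\dx\nu \leq 6D/5\) and
  \(\int \hat g'^2\,\dx\nu \leq 12D/h^2\).

  The next step is the classical Poincaré inequality of the logistic distribution, adapted to
  \(\nu\). Let \(y = \ln(F/(1 - F))\), so that \(y' \geq \gamma\) by Lemma~\ref{lem:nu}, and let
  \(\psi = \sqrt{F(1 - F)}\,|\hat g'|\). For independent \(S, S' \sim \nu\),
  \begin{align*}
    \Var_\nu \hat g
    &\leq \frac12\E\left(\int_{S \wedge S'}^{S \vee S'}|\hat g'|\right)^2
    = \iint F(s \wedge t)(1 - F(s \vee t))|\hat g'(s)||\hat g'(t)|\,\dx s\,\dx t \\
    &= \iint e^{-|y(s) - y(t)|/2}\psi(s)\psi(t)\,\dx s\,\dx t
    \leq \frac4\gamma\int \psi^2\,\dx s \leq \frac{4}{\gamma^2}\int \hat g'^2\,\dx\nu.
  \end{align*}
  In the last line we used \(|y(s) - y(t)| \geq \gamma|s - t|\) and
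  \(2\psi(s)\psi(t) \leq \psi(s)^2 + \psi(t)^2\), followed by Lemma~\ref{lem:nu}. By the triangle
  inequality,
  \[
    \sqrt{\Var_\nu g} \leq \left(\gamma h\sqrt{6/5} + \sqrt{48}\right)\frac{\sqrt D}{\gamma h}
    \leq \frac{\sqrt{52D}}{\gamma h}. \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficiency}]
  We compare Dirichlet forms along paths, following the method of \citet{DSC93}. Fix
  \(g \in L^2(\Pi_X)\). Write \(\cale_j = \cale_{P_j}(g)\) and
  \(\cale = \cale_{P_X}(g) = (\cale_1 + \cale_2)/2\). Let \(D_\theta = D_\theta(g(\theta, \cdot))\) and
  \(\bar D = \int D_\theta\,\pi_X(\dx\theta)\).

  \emph{Level moves.} For \(0 \leq t \leq h\), Lemmas~\ref{lem:flow} and~\ref{lem:nu} give
  \(\Psi_{(1 + \gamma)t}(\nu_\theta(s), \nu_\theta(s + t)) \geq \alpha_0 e^{-\gamma h}\nu_\theta(s)\).
  By \eqref{eq:levelflow},
  \begin{equation}\label{eq:e1}
    \bar D \leq 2e^{\gamma h}\cale_1/\alpha_0.
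  \end{equation}
  As \(\cale_1 \leq 2\cale\) and \(208e^{1/4} < 270\), Lemma~\ref{lem:poincare} implies
  \begin{equation}\label{eq:condvar}
    \int \Var_{\nu_\theta} g(\theta, \cdot)\,\pi_X(\dx\theta) \leq \frac{270}{\alpha_0\gamma^2h^2}\cale.
  \end{equation}

  \emph{HMC moves.} Let \(y_0(w) = \pi_X(\theta)\caln(p \mid 0, M)\) and
  \(\underline\nu(s) = \min\{\nu_\theta(s), \nu_{\theta'}(s)\}\). For \(s \leq s^*(\theta, \theta')\),
  Lemma~\ref{lem:flow} and \eqref{eq:oracle} give
  \[
    \Psi_{2(1 + \gamma)c_s}\big(y_0(w)\nu_\theta(s), y_0(w')\nu_{\theta'}(s)\big)
    \geq \underline\nu(s)\,\Psi_{2(1 + \gamma)c_X}(y_0(w), y_0(w')).
  \]
  Inserting this into \eqref{eq:hmcflow} and integrating over \(s\) yields
  \begin{equation}\label{eq:e2}
    \frac12\iint \pi_X(\dx\theta)Q(\theta, \dx\theta')J(\theta, \theta') \leq \cale_2,
  \end{equation}
  where
  \[
    J(\theta, \theta') = \int_{-\infty}^{s^*(\theta, \theta')}
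    \underline\nu(s)(g(\theta', s) - g(\theta, s))^2\,\dx s.
  \]

  \emph{Averaging over the level.} Let \(\beta = \gamma^2h^2/300 \leq 1/4800\), let \(U\) be uniform
  on \((0, 1 - \beta)\), and put \(S_\theta = F_\theta^{-1}(U)\). The density of \(S_\theta\) is at most
  \(\nu_\theta/(1 - \beta)\), and \(S_\theta \leq u^*(\theta) + \omega - h\) by Lemma~\ref{lem:nu}.
  Define two functions in \(L^2(\pi_X)\) by
  \[
    g_0(\theta) = \int g(\theta, s)\nu_\theta(s)\,\dx s, \qquad \bar g(\theta) = \E g(\theta, S_\theta).
  \]
  Their difference \(\bar g - g_0\) is the covariance under \(\nu_\theta\) of \(g(\theta, \cdot)\) and
  \(\mathbf{1}\{F_\theta < 1 - \beta\}/(1 - \beta)\). The latter has variance \(\beta/(1 - \beta)\), so
  \eqref{eq:condvar} gives
  \begin{equation}\label{eq:truncation}
    \int(\bar g - g_0)^2\,\dx\pi_X
    \leq \frac{\beta}{1 - \beta}\cdot\frac{270}{\alpha_0\gamma^2h^2}\cale \leq \frac{\cale}{\alpha_0}.
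  \end{equation}

  \emph{Paths.} If \(Q\) can move from \(\theta\) to \(\theta' \neq \theta\), then
  \(c_X(\theta, \theta') \leq h/2\), so each \(u_i\) changes by at most \(h/2\). The formula for
  \(F_\theta\) gives \(F_{\theta'}(s + h/2) \geq F_\theta(s)\), and likewise with \(\theta\) and
  \(\theta'\) exchanged. Hence \(|S_\theta - S_{\theta'}| \leq h/2\). Given \(U\), let \(\tilde S\) be
  uniform on the interval of length \(h/2\) with left endpoint \(\max\{S_\theta, S_{\theta'}\}\). This
  interval lies in \([S_\theta, S_\theta + h]\), so
  \[
    \E(g(\theta, \tilde S) - g(\theta, S_\theta))^2 \leq \frac{2D_\theta}{1 - \beta}.
  \]
  For the same reason, the density of \(\tilde S\) at \(t\) is at most
  \[
    \frac{2}{h(1 - \beta)}\int_{t - h}^t \nu_\theta(s)\,\dx s
    \leq \frac{2e^{\gamma h}}{1 - \beta}\nu_\theta(t).
  \]
  Both bounds also hold for \(\theta'\), and \(\tilde S \leq s^*(\theta, \theta')\). Applying the
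  Cauchy--Schwarz inequality along the path
  \((\theta, S_\theta) \to (\theta, \tilde S) \to (\theta', \tilde S) \to (\theta', S_{\theta'})\), we get
  \[
    (\bar g(\theta') - \bar g(\theta))^2
    \leq \frac{6}{1 - \beta}\left(D_\theta + e^{\gamma h}J(\theta, \theta') + D_{\theta'}\right).
  \]
  Integrate against \(\frac12\pi_X(\dx\theta)Q(\theta, \dx\theta')\), and use \eqref{eq:e1},
  \eqref{eq:e2} and \(\alpha_0 \leq 1\):
  \begin{equation}\label{eq:comparison}
    \cale_Q(\bar g) \leq \frac{6}{1 - \beta}\left(\bar D + e^{\gamma h}\cale_2\right)
    \leq \frac{24e^{1/4}}{(1 - \beta)\alpha_0}\cale \leq \frac{31}{\alpha_0}\cale.
  \end{equation}

  \emph{Conclusion.} We may assume \(V(f, Q) < \infty\). Since \(f\) depends only on \(\theta\),
  we have \(\Cov(f, g) = \Cov(f, \bar g) + \Cov(f, g_0 - \bar g)\). By \eqref{eq:variational},
  \eqref{eq:truncation}, \eqref{eq:comparison} and \(\Var f \leq V(f, Q)\),
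  \[
    |\Cov(f, g)| \leq \left(\sqrt{31} + \sqrt2\right)\sqrt{\frac{V(f, Q)\,\cale}{2\alpha_0}}.
  \]
  As \((\sqrt{31} + \sqrt2)^2 < 50\), the first claim follows from \eqref{eq:variational}. For the
  second, assume \(\gap(Q) > 0\). By \eqref{eq:truncation}, \eqref{eq:comparison} and
  \(\gap(Q) \leq 2\),
  \[
    \Var g_0 \leq \left(\sqrt{\frac{31}{\gap(Q)}} + 1\right)^2\frac{\cale}{\alpha_0}
    \leq \frac{50}{\alpha_0\gap(Q)}\cale.
  \]
  Adding \eqref{eq:condvar} bounds \(\Var g\), which proves the second claim.
\end{proof}

\section{Lower Bounds}\label{app:lower}

In this section, \(\Lambda_X\) denotes the invariant probability measure of the kernel \(K_X\) of an
exact sampler.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
  We use the variational method of \citet{DV75}. Let \(X' \sim X\). Finiteness of the divergence
  gives \(K_{X'}(z, \cdot) \ll K_X(z, \cdot)\) for all \(z\), and by induction the same holds for all
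  powers of the kernels. A set of positive \(\Lambda_{X'}\)-measure is therefore accessible for
  \(K_X\), and has positive \(\Lambda_X\)-measure by invariance. By symmetry, the two measures are
  equivalent.

  Let \(g = (\dx\Lambda_{X'}/\dx\Lambda_X)^{1/2}\), chosen positive and finite everywhere, and let
  \(g_j\) be \(g\) truncated to \([1/j, j]\). The variational formula for the divergence gives
  \(\ln K_X g_j \geq K_{X'}\ln g_j - \mu\). Subtract \(\ln g_j\) and integrate against
  \(\Lambda_{X'}\), which is invariant for \(K_{X'}\). By Jensen's inequality,
  \[
    \iint \Lambda_X(\dx z)K_X(z, \dx z')\,g(z)^2\frac{g_j(z')}{g_j(z)} \geq e^{-\mu}.
  \]
  The integrand is at most \(g(z)^2 + g(z)g(z')\), which is integrable. Dominated convergence gives
  \(\int gK_Xg\,\dx\Lambda_X \geq e^{-\mu}\). Since \(\int g^2\,\dx\Lambda_X = 1\),
  \begin{equation}\label{eq:affinity}
    \gap(K_X)\left(1 - \Big(\int g\,\dx\Lambda_X\Big)^2\right) \leq \cale_{K_X}(g)
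    \leq 1 - e^{-\mu} \leq \mu.
  \end{equation}

  Take \(Y\) and \(X' = X_t\) as in the proof of Theorem~\ref{thm:noaux}. Two independent draws from
  \(\pi_X\) almost surely have different values of \(\vartheta\). By Fubini's theorem, we can thus choose
  \(\mathbf{e}\) so that \(Y\) has no atoms under \(\pi_X\). Splitting \(E\) according to whether
  \(Y \circ \rho > y\), the Cauchy--Schwarz inequality gives
  \[
    \int g\,\dx\Lambda_X \leq \sqrt{\pi_X(Y > y)} + \sqrt{\pi_{X_t}(Y \leq y)}.
  \]
  We can choose \(y\) so that \(\pi_X(Y > y)\) is positive and arbitrarily small. For such \(y\),
  \(\pi_{X_t}(Y \leq y) \leq (\int e^{t(Y - y)}\,\dx\pi_X)^{-1} \to 0\) as \(t \to \infty\). The claim now
  follows from \eqref{eq:affinity}.
\end{proof}

\begin{proof}[Proof of the remaining implication in Theorem~\ref{thm:characterisation}]
  Suppose that there is an exact sampler with \(\epsilon\)-DP transitions. Fix \(x_0 \in \cald\), let
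  \(X_0 = (x_0, \dotsc, x_0)\), and write \(K = K_{X_0}\). Take \(C\), \(j\) and \(\zeta\) for \(K\) from
  Lemma~\ref{lem:markov}.

  For \(x \in \cald\), let \(X = (x, x_0, \dotsc, x_0)\). Privacy gives
  \(K_X^k \geq e^{-k\epsilon}K^k\) for all \(k\). So \(C\) is accessible for \(K_X\), and
  \(\Lambda_X(C) > 0\). Moreover, for every \(k \geq 1\),
  \[
    \Lambda_X = \Lambda_X K_X^{j+k} \geq \Lambda_X(C)\,e^{-(j + k)\epsilon}\zeta K^k.
  \]
  Averaging over \(k\) gives
  \begin{equation}\label{eq:minorant}
    \Lambda_X \geq \Lambda_X(C)\,\bar\zeta, \qquad
    \bar\zeta = \sum_{k \geq 1} 2^{-k}e^{-(j + k)\epsilon}\zeta K^k,
  \end{equation}
  where \(\bar\zeta\) does not depend on \(x\). The case \(x = x_0\) shows that
  \(\bar\zeta \ll \Lambda_{X_0}\), and irreducibility of \(K\) shows that \(\Lambda_{X_0} \ll \bar\zeta\).
  Hence the image of \(\bar\zeta\) under \(\rho\) has a positive, finite density \(y\) with respect to
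  \(\pi_{X_0}\).

  Let \(Z_X\) be the normalising constant of \(\pi_X\). Mapping \eqref{eq:minorant} by \(\rho\) and
  comparing densities, we obtain
  \[
    \frac{Z_{X_0}}{Z_X}e^{\ell(\theta, x) - \ell(\theta, x_0)} \geq \Lambda_X(C)\,y(\theta)
  \]
  for all \(\theta\) outside a set \(N_x\) of prior probability zero. This says that
  \(\ell(\theta, x) + a(x) + m(\theta) \geq 0\) outside \(N_x\), with
  \[
    a(x) = \ln\frac{Z_{X_0}}{Z_X\Lambda_X(C)}, \qquad m(\theta) = -\ell(\theta, x_0) - \ln y(\theta).
  \]

  It remains to make the null set independent of \(x\). With locally uniform convergence, the continuous
  functions on \(\R^d\) form a separable metrisable space. So there is a countable
  \(\cald_0 \subset \cald\) such that the functions \(\ell(\cdot, x) + a(x)\) with \(x \in \cald_0\) are
  dense among those with \(x \in \cald\). Let
  \(\Theta = \{0 < \pi_0 < \infty\} \setminus \bigcup_{x \in \cald_0} N_x\). On \(\Theta\), the inequality
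  holds for all \(x \in \cald_0\), and by taking limits for all \(x \in \cald\).
\end{proof}

\paragraph{A model that is not minorised}
Let \(d = 1\) and take a Gaussian prior. Let a record consist of a binary response and an irrational
covariate in \((0, 1)\) with continued fraction digits \(t_1, t_2, \dotsc\). Let the probability of
response 1 be \(\frac12\exp(-\sum_j t_j\chi(\theta - j))\), where \(\chi \geq 0\) is smooth, supported in
\((0, 1)\) and equal to one on an interval. Given \(\Theta\) and \(m\), choose \(\theta_j \in \Theta\) with
\(\chi(\theta_j - j) = 1\), and a record \(x\) with response 1 and \(t_j \geq m(\theta_j) + j\) for all
\(j\). Then \(\ell(\theta_j, x) + m(\theta_j) \leq -j\), so no finite \(a(x)\) exists. Smoothness in
\(\theta\) alone is therefore not enough for an exact sampler with pure DP transitions.

\end{document}
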